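\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPi}{\mathcal{P}^{\rm ind}_k}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ul}{\underline{l}}
\newcommand{\up}{\upsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Minimax Projection Estimators in Functional Linear Models for Every Moment Order}
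\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the slope function in the functional linear model when the coefficients of the regressor have $k>2$ moments and the error, which is only uncorrelated with the regressor, has $q\ge2$ moments. Cardot and Johannes obtained the Gaussian minimax rate in this model with at least sixteen moments. We show that four are enough and that four cannot be lowered. More generally, we give matching non-asymptotic lower and upper bounds for every pair $(k,q)$. The estimator is a median of projection estimators whose dimension is halved until a threshold test is passed. For a slope of smoothness $p$ and eigenvalues of order $j^{-2a}$, the minimax risk for the $s$-th derivative is of order $n^{-2(p-s)\gamma}$, where $\gamma$ is the smallest of $1/(2p+2a+1)$, $(2-2/k-2/q)/(2p+2a+1)$ and $1-2/k$. With independent errors the Gaussian rate is attainable if and only if $k\ge 2+1/(p+a)$.
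\end{abstract}

\noindent{\it Keywords:} Functional linear model, Galerkin method, Heavy tails, Link condition, Minimax risk, Prediction error, Derivative estimation.

\section{Introduction}

Regression on a curve is a basic tool of functional data analysis \citep{RS05}. In its linear form, a real response $Y$ depends on a centered random element $X$ of $L^2[0,1]$ through
\begin{equation}\label{model}
Y=\ip{\beta,X}+\sigma\epsilon,\qquad \sigma>0,\quad \Ex\epsilon=0,\quad \Ex\epsilon^2=1,\quad \Ex[\epsilon X]=0 .
\end{equation}
If $\Ex\nm{X}^2<\infty$, the slope function $\beta$ solves $g=\Gamma\beta$, where $g=\Ex[YX]$ and $\Gamma f=\Ex[\ip{f,X}X]$. The operator $\Gamma$ is nuclear and unknown, so recovering $\beta$ from $n$ independent copies of $(Y,X)$ is an ill-posed problem with a noisy operator. Two moments suffice to write the model down. We ask how many are needed to estimate $\beta$ as well as with Gaussian data, and what can be achieved with fewer.

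For principal components regression, \citet{HH07} obtain optimal rates in probability with independent errors, four moments of the scores, and well separated, polynomially decreasing eigenvalues. For penalized least squares, \citet{YC10} and \citet{CY12} assume that the kurtosis of $\ip{f,X}$ is bounded uniformly in $f$. Heavy-tailed errors are treated by \citet{PLL24} and, in finite dimension, by \citet{TLSJ26}. Their estimation results again use at least four moments of the regressor.

The work closest to ours is that of \citet{CJ10}, cited below as CJ. It allows errors that are merely uncorrelated with $X$, general smoothness classes and general weighted losses. Its main result (Theorem 2.4) states that a thresholded projection estimator attains the Gaussian minimax rate in expectation. It requires $4r$ moments, $r\ge4$, of $\epsilon$ and of the standardized coefficients of $X$, together with a balance condition and three growth conditions on the weights. For a slope of smoothness $p$ and eigenvalues of order $j^{-2a}$, this means at least $\max\{16,\,8+32/(2p+2a-1)\}$ moments. \citet{CoJ12} give a data-driven version for independent errors under Gaussian or higher moment assumptions, and \citet{JS13} treat linear functionals with at least $48$ moments. The lower bounds in these papers come from models with Gaussian errors and do not depend on the number of moments.

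We use the following modification of the estimator of CJ. Let $\{\psi_j\}$ be an orthonormal basis. Let $D$ be the operator with $D\psi_j=\up_j\psi_j$, where the sequence $\up$ describes the size of $\Gamma$ up to a factor $d\ge1$, see \eqref{link}. Write $[f]_{\ul}$ and $[T]_{\ul}$ for the vector of a function $f$ and the matrix of an operator $T$ with respect to $\psi_1,\dots,\psi_l$. For $n\ge15$ form $15$ disjoint blocks of $N=\lfloor n/15\rfloor$ observations. On one block, let $\widehat g$ and $\widehat\Gamma$ be the empirical versions of $g$ and $\Gamma$, and put
\begin{equation}\label{est}
\Omega_l=\bigl\{[\widehat\Gamma]_{\ul}\succeq (8d)^{-1}[D]_{\ul}\bigr\},\qquad
\widehat\beta_l=\sum_{j=1}^l\bigl([\widehat\Gamma]_{\ul}^{-1}[\widehat g]_{\ul}\bigr)_j\,\psi_j\quad\text{on }\Omega_l .
\end{equation}
Here $\succeq$ is the order of quadratic forms, $\Omega_0$ is the sure event and $\widehat\beta_0=0$. Given an initial dimension $m$, let $\widehat m$ be the first value $l$ in the list $m,\lfloor m/2\rfloor,\lfloor m/4\rfloor,\dots,0$ for which $\Omega_l$ occurs. Our estimator $\widetilde\beta_m$ is the coefficientwise median of the $15$ functions $\widehat\beta_{\widehat m}$ computed from the blocks. A failed test thus halves the dimension, whereas in CJ it sets the estimator to zero. A bound on the dimension read from the empirical covariance appears already in \citet{CoJ12}. Medians of block estimators are a standard device, see \citet{Mi15} and \citet{HS16}.

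The loss is $\nm{\widetilde\beta_m-\beta}_\omega^2$, where $\nm{f}_\omega^2=\sum_j\omega_j\ip{f,\psi_j}^2$. Suppose that the coefficients of $X$ have $k$ moments and $\epsilon$ has $q$. We show that the minimax risk is the sum of two terms. The first is the Gaussian minimax risk at the sample size $n^\kappa$, with $\kappa=\min(1,2-2/k-2/q)$. The second does not involve the noise. It arises because a direction spread over $m$ coefficients can be invisible in the sample as soon as $m$ is of order $n^{1-2/k}$.

Both effects have relatives in finite dimension. The exponent $\kappa$ is that of mean estimation with fewer than two moments \citep{DLLO16}. Lower bounds with regressors that are informative only on a rare event are given by \citet{BP21} and \citet{MVZ21}. The ratio $m/n^{1-2/k}$ is familiar as the size of the largest summand of a sample covariance matrix, cf.\ \citet{Ti18}. It is no obstacle to invertibility when the moments of all one-dimensional projections are bounded \citep{Ya14,Ol16}. To our knowledge, the resulting minimax risk in the functional model has not been determined before.

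Section \ref{sec:gen} contains the assumptions, a consistency result, and the lower and upper bounds for general weights. Section \ref{sec:ex} gives the rates and the critical moment orders for prediction and for derivatives. Section \ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\section{Risk bounds, the general case}\label{sec:gen}

\subsection{Notations and assumptions.}

We keep the framework of CJ. The slope belongs to the ellipsoid $\mathcal W_b^\rho=\{f:\nm f_b^2\le\rho\}$, $\rho>0$, and the covariance operator satisfies the link condition
\begin{equation}\label{link}
d^{-2}\nm f_{\up^2}^2\le\nm{\Gamma f}^2\le d^2\nm f_{\up^2}^2,\qquad f\in L^2[0,1].
\end{equation}
The $\psi_j$ need not be eigenfunctions of $\Gamma$. By the inequality of \citet{He51}, $S^2\preceq T^2$ implies $S\preceq T$ for non-negative operators. Hence \eqref{link} implies
\begin{equation}\label{weaklink}
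d^{-1}D\preceq\Gamma\preceq dD .
\end{equation}
The following assumption, which is Assumption 2.1 of CJ, is in force throughout.

\begin{assumption}\label{ass}
The sequences $\omega,b,\up$ are positive with $\omega_1=b_1=\up_1=1$. The sequences $b$ and $b/\omega$ are non-decreasing, $\up$ and $\up^2/\omega$ are non-increasing, and $\Lambda=\sum_j\up_j<\infty$.
\end{assumption}

\paragraph{Moment assumptions.} Let $k>2$, $q\ge2$ and $\eta\ge1$ be real numbers. We denote by $\cP_{k,q}$ the set of laws of $(Y,X)$ which satisfy \eqref{model}, $\beta\in\mathcal W_b^\rho$, \eqref{link} and
\begin{equation}\label{mom}
\sup_{j\ge1}\frac{\Ex|\ip{X,\psi_j}|^k}{\ip{\Gamma\psi_j,\psi_j}^{k/2}}\le\eta,\qquad \Ex|\epsilon|^q\le\eta .
\end{equation}
We denote by $\cPi$ the set of laws in $\cP_{k,2}$ for which $\epsilon$ is independent of $X$. CJ also bound the moments of the coordinates of $[\Gamma]_{\ul}^{-1/2}[X]_{\ul}$. Our upper bounds do not need this condition. Our lower bounds use only $\Gamma=D$, for which it coincides with \eqref{mom}. So all results hold with either definition.

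Below, $\cP$ stands for either of the two classes, and
\begin{equation}\label{kappa}
\kappa=\begin{cases}\min(1,\,2-2/k-2/q)&\text{if }\cP=\cP_{k,q},\\ 1&\text{if }\cP=\cPi,\end{cases}
\qquad \nu=\frac{\sigma^2}{n^{\kappa}} .
\end{equation}
We also put $\alpha=k/(k-2)$, $\bar\alpha=\max(\alpha,2)$ and $M=n^{1/\bar\alpha}$. Unless stated otherwise, the constants $C>0$ and $c\in(0,1]$ depend only on $k,q,\eta$ and $d$.

\paragraph{The rates.} For $m\ge0$ let
\[
B_m=\sum_{j=1}^m\frac{b_j}{\up_j},\qquad W_m=\sum_{j=1}^m\frac{\omega_j}{\up_j},\qquad V_m=\sum_{j=1}^m\frac{\max_{j\le i\le m}\omega_i}{\up_j}.
\]
Note that $W_m\le V_m\le m\max_{j\le m}\omega_j/\up_j$. For $t>0$ define
\begin{equation}\label{rates}
R(t)=\sup_{m\ge1}W_m\min\Bigl(\frac{\sigma^2}{t^\kappa},\frac{\rho}{B_m}\Bigr),\qquad
H_\alpha(t)=\sup_{m\ge1}\frac{\rho W_m}{B_m}\exp\Bigl(-\frac{t}{m^\alpha}\Bigr).
\end{equation}
The first quantity is the usual compromise between bias and variance at noise level $\nu$:
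\begin{equation}\label{usual}
R(n)\le\min_{m\ge0}\Bigl\{\nu W_m+\rho\,\frac{\omega_{m+1}}{b_{m+1}}\Bigr\}\le2R(n).
\end{equation}
The second matters only for $k<4$, because for every $c\in(0,1]$
\begin{equation}\label{Hsmall}
H_\alpha(cn)\le H_2(cn)\le\max\{1,\rho\Lambda/(c\sigma^2)\}\,R(n)\qquad\text{if }k\ge4 .
\end{equation}
Both facts are checked at the beginning of the Appendix.

\subsection{Consistency.}

We start with a bound for an arbitrary initial dimension.

\begin{prop}\label{prop:gen}
Let $n\ge15$ and $0\le m\le M$. For every law in $\cP$,
\begin{equation}\label{gen1}
\Ex\nm{\widetilde\beta_m-\beta}_\omega^2\le C\Bigl\{\rho\frac{\omega_{m+1}}{b_{m+1}}+\nu V_m+\frac{\rho\,\up_{m+1}V_m}{b_{m+1}M}+\max_{1\le l\le m}\frac{\rho V_l}{B_l}e^{-cn/l^{\bar\alpha}}\Bigr\}.
\end{equation}
If $k\ge4$, so that $M=\sqrt n$, then also
\begin{equation}\label{gen2}
\Ex\nm{\widetilde\beta_m-\beta}_\omega^2\le C\Bigl\{\rho\frac{\omega_{m+1}}{b_{m+1}}+\nu V_m+\frac{\rho\Lambda W_m}{n}\Bigr\}.
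\end{equation}
If $\cP=\cPi$, the term $\nu V_m$ can be replaced by $\nu W_m$ in both bounds.
\end{prop}

\begin{coro}\label{coro:cons}
Suppose that $\omega_j/b_j\to0$. Choose $m=m(n)\le M$ with $m\to\infty$ and $V_m/M\to0$. Then $\sup_{\cP}\Ex\nm{\widetilde\beta_m-\beta}_\omega^2\to0$, whatever $k>2$ and $q\ge2$.
\end{coro}

\begin{rem}\label{rem:CJ}
Theorem 2.4 of CJ gives the rate $\delta_n^*=\omega_{m_*}/b_{m_*}$ for a dimension $m_*$ which satisfies, among other conditions, $m_*\max_{j\le m_*}\omega_j/\up_j=O(n\delta_n^*)$ and $m_*^{2+r}=O(n^{r/2-1})$. These imply $V_{m_*}=O(n\delta_n^*)$ and $m_*=o(\sqrt n)$. Therefore \eqref{gen2} with $k=q=4$ yields the rate $\delta_n^*$ in every situation covered by that theorem, with $4$ moments in place of $4r\ge16$.\hfill$\square$
\end{rem}

\subsection{The lower bound.}

Let $\mu_r$ be the $L^r$-norm of a standard normal variable, and put $\eta_0=\max\{(\sqrt2+\mu_k)^k,(1+\mu_q)^q\}$, with $q=2$ for the class $\cPi$.

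\begin{theo}\label{theo:lower}
Let $\eta\ge\eta_0$. For every $n\ge1$ and every estimator $\breve\beta$,
\[
\sup_{\cP}\Ex\nm{\breve\beta-\beta}_\omega^2\ \ge\ \max\{R(n)/8,\,H_\alpha(n)\}\ \ge\ \tfrac19\{R(n)+H_\alpha(n)\}.
\]
\end{theo}

\begin{rem}
The proof allows the estimator to know the law of $X$. The bound $H_\alpha(n)$ is obtained with independent Gaussian errors and holds however small $\sigma$ is.\hfill$\square$
\end{rem}

\subsection{The upper bound.}

We choose the initial dimension as
\begin{equation}\label{dim}
m_n=\min(m^\circ,\lfloor M\rfloor),\qquad\text{where } m^\circ=\max\{m\ge0:\ \nu B_m\le\rho\}.
\end{equation}
It does not depend on $\omega$, so one estimator serves for all losses. The next theorem is our main result.

\begin{theo}\label{theo:upper}
Let $k>2$ and $q\ge2$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] there is $\triangle\ge1$ with $V_m\le\triangle W_m$ for all $m$;
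\item[(b)] $\cP=\cPi$ and $k\ge4$.
\end{itemize}
Then for all $n\ge15$, with $C$ depending also on $\triangle$ in case (a),
\begin{equation}\label{main}
\sup_{\cP}\Ex\nm{\widetilde\beta_{m_n}-\beta}_\omega^2\le C\Bigl\{\Bigl(1+\frac{\rho\Lambda}{\sigma^2}\Bigr)R(n)+H_\alpha(cn)\Bigr\}.
\end{equation}
Condition (a) holds with $\triangle=3A$, for all $b$ and $\up$, if $\omega_l\le A\,\omega_j$ whenever $j\le l\le2j$.
\end{theo}

Put $\delta=R+H_\alpha$. By Theorems \ref{theo:lower} and \ref{theo:upper}, the minimax risk lies between $\delta(n)/9$ and a constant multiple of $\delta(cn)$. For $k\ge4$ it is of exact order $R(n)$ by \eqref{Hsmall}. For $k<4$ the two bounds have the same order as soon as $\delta(n/2)=O(\delta(n))$, as in all examples below.

\begin{rem}
Condition (a) covers every non-increasing $\omega$ and every polynomial $\omega$. It thus covers the prediction error, the $L^2$-risk and all derivatives, with no condition on $b$ and $\up$ beyond Assumption \ref{ass}. In particular, over $\cP_{4,4}$ the rate is $1/n$ if (a) holds and $\sum_j\omega_j/\up_j<\infty$. This case is excluded from Theorem 2.4 of CJ, who conjecture that their estimator attains it under stronger assumptions. For independent errors and more moments, parametric rates appear in \citet{CoJ12}.\hfill$\square$
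\end{rem}

The dimension $m_n$ depends on $k$ through $M$. With independent errors and a loss at least as strong as the prediction error, this dependence can be removed.

\begin{theo}\label{theo:unknown}
Let $\cP=\cPi$ and let $\omega/\up$ be non-decreasing. Then the estimator $\widetilde\beta_{m^\circ}$, which depends neither on $k$ nor on $\eta$, satisfies the bound \eqref{main} for every $k>2$ and $n\ge15$. This remains true if \eqref{link} is replaced by the weaker condition \eqref{weaklink} in the definition of $\cPi$.
\end{theo}

\section{Prediction error and derivative estimation}\label{sec:ex}

Take $b_j=j^{2p}$ with $p\ge0$. For the trigonometric basis, $\mathcal W_b^\rho$ is then an ellipsoid in the periodic Sobolev space of order $p$. We consider the \emph{polynomial case} $\up_j=j^{-2a}$, $a>1/2$, and the \emph{exponential case} $\up_j=\exp(1-j^{2a})$, $a>0$. We assume $\eta\ge\eta_0$, write $\cR_n^*$ for the minimax risk over $\cP$, and use $\asymp$ for equality up to factors that do not depend on $n$. In the polynomial case put
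\begin{equation}\label{gamma}
\lambda=2p+2a+1,\qquad \gamma=\min\Bigl(\frac{\kappa}{\lambda},\ 1-\frac2k\Bigr).
\end{equation}
Gaussian data correspond to $\gamma=1/\lambda$. All rates in this section are attained by $\widetilde\beta_{m_n}$.

\paragraph{Mean squared prediction error.} By \eqref{weaklink}, the prediction error $\ip{\Gamma(\breve\beta-\beta),\breve\beta-\beta}$ is within a factor $d$ of the loss with $\omega=\up$.

\begin{prop}\label{prop:pred}
For the prediction error we have
\begin{itemize}
\item[(i)] in the polynomial case, $\cR_n^*\asymp n^{-(2p+2a)\gamma}$;
\item[(ii)] in the exponential case, $\cR_n^*\asymp n^{-\kappa}(\log n)^{1/(2a)}$.
\end{itemize}
\end{prop}

\paragraph{Estimation of the derivatives.} Let $\omega_j=j^{2s}$. For the trigonometric basis and an integer $s\ge0$, $\nm f_\omega^2$ is equivalent to $\nm f^2+\nm{f^{(s)}}^2$. Negative values of $s$ give weak norms.

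\begin{prop}\label{prop:der}
For $\omega_j=j^{2s}$ we have
\begin{itemize}
\item[(i)] in the polynomial case with $-2a\le s<p$,
\[
\cR_n^*\asymp\begin{cases}n^{-2(p-s)\gamma}&\text{if }s>-a-1/2,\\ n^{-\lambda\gamma}\log n&\text{if }s=-a-1/2,\\ n^{-\lambda\gamma}&\text{if }s<-a-1/2;\end{cases}
\]
\item[(ii)] in the exponential case with $0\le s<p$, $\cR_n^*\asymp(\log n)^{-(p-s)/a}$.
\end{itemize}
\end{prop}

\begin{coro}\label{coro:crit}
In the polynomial case, for each of the losses above, the Gaussian rate is attainable
\begin{itemize}
\item[(i)] over $\cP_{k,q}$ if and only if $1/k+1/q\le1/2$ and $k\ge2+1/(p+a)$;
\item[(ii)] over $\cP_{k,k}$ if and only if $k\ge4$;
\item[(iii)] over $\cPi$ if and only if $k\ge2+1/(p+a)$.
\end{itemize}
\end{coro}

\begin{rem}
There is no logarithmic loss at the critical orders. For $p=a=1$ the result of CJ asks for $20$ moments. The exact requirement is $4$ if a common order is used for $X$ and $\epsilon$. It is $5/2$ for $X$ if the error is independent with finite variance.\hfill$\square$
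\end{rem}

\begin{rem}\label{rem:fixed}
The slow rate does not require a regressor that changes with $n$. In the polynomial case there is one law of $X$, satisfying \eqref{link} and \eqref{mom}, for which the minimax risk over $\mathcal W_b^\rho$ with independent Gaussian errors is at least a constant times $n^{-2(p-s)(1-2/k)}$ for all $n$.\hfill$\square$
\end{rem}

\section{Concluding remarks and perspectives}\label{sec:concl}

We have determined how the minimax risk in the model of CJ depends on the moments of the regressor and of the error. As in CJ, the initial dimension uses the smoothness class, and the procedure uses $\up$ and $d$. Apart from Theorem \ref{theo:unknown} we make no claim of adaptivity. It would be of interest to know what a selection rule like that of \citet{CoJ12} can achieve at the critical moment orders.

For loss weights that violate condition (a), for instance some exponentially increasing ones, our bounds are shown to match only in the settings of Theorem \ref{theo:upper}(b) and Theorem \ref{theo:unknown}. In the other settings Proposition \ref{prop:gen} still applies, but we do not know whether $V_m$ can be improved. No attempt was made to optimize the constants or the number of blocks.

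\appendix
\section{Appendix: Proofs}

\subsection{Proofs of Section \ref{sec:gen}}

Let $\Psi_l$ be the span of $\psi_1,\dots,\psi_l$, let $\Pi_l$ be the orthogonal projection onto it, and let $\Pi_l^\perp=I-\Pi_l$. For a vector $x$ and positive weights $u$ write $|x|_u^2=\sum_ju_jx_j^2$, and write $|x|$ for the Euclidean norm. Put
\[
w=\omega/\up,\qquad \bar k=\min(k,4),\qquad K=\eta^{1/k}d^{1/2},
\]
so that $1/\bar\alpha=1-2/\bar k$. We use $N\ge n/30$ without mention.

For a given dimension $l$ let $Z=[D]_{\ul}^{-1/2}[X]_{\ul}$, $\Sigma=\Ex ZZ^t$ and $\widehat\Sigma=N^{-1}\sum_{i\le N}Z_iZ_i^t$, where $Z_i$ is the copy of $Z$ built from $X_i$. Then $\Sigma\succeq d^{-1}I$ and $\Omega_l=\{\widehat\Sigma\succeq(8d)^{-1}I\}$. By \eqref{weaklink} and \eqref{mom}, each coordinate of $Z$ has $L^k$-norm at most $K$. Minkowski's inequality in $L^{k/2}$ gives
\begin{equation}\label{mink}
\bigl\lVert\,|Z|_u\bigr\rVert_{L^k}^2\le K^2\sum_{j\le l}u_j,\qquad \bigl\lVert\,\nm X\,\bigr\rVert_{L^k}^2\le K^2\Lambda .
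\end{equation}
The Galerkin solution $\beta^l\in\Psi_l$ is defined by $\Pi_l\Gamma(\beta-\beta^l)=0$. The error on one block is denoted by $L=\nm{\widehat\beta_{\widehat m}-\beta}_\omega$.

The ratio $W_l/B_l$ is a weighted mean of the first $l$ terms of the non-increasing sequence $\omega/b$, so it is non-increasing in $l$. Moreover
\begin{equation}\label{elem}
\omega_l/b_l\le W_l/B_l,\qquad l^2/\Lambda\le B_l\le l\,b_l/\up_l ,
\end{equation}
where the middle inequality follows from the Cauchy--Schwarz inequality and $\sum_j\up_j/b_j\le\Lambda$. By monotonicity and the definition of $m^\circ$,
\begin{equation}\label{Rmax}
R(n)=\max\{\nu W_{m^\circ},\ \rho W_{m^\circ+1}/B_{m^\circ+1}\}.
\end{equation}
Taking $m=m^\circ$ gives the second inequality in \eqref{usual}. The first follows from $W_l\le W_m+B_l\,\omega_{m+1}/b_{m+1}$, valid for all $l$ and $m$. Finally, \eqref{Hsmall} follows from $\alpha\le2$, $\kappa\le1$ and
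\begin{equation}\label{exp2}
e^{-cn/l^2}/B_l\le\min\{1/B_l,\ l^2/(cnB_l)\}\le\min\{1/B_l,\ \Lambda/(cn)\}.
\end{equation}
The proofs below use Lemmas \ref{lem:gal}--\ref{lem:med}, which are established at the end of this subsection.

\paragraph{Proof of the consistency.}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
Let $\Delta_l$ be as in Lemma \ref{lem:fixed}. Since $\{\widehat m=l\}\subset\Omega_l$, that lemma and Lemma \ref{lem:med} with $l_0=m$ give
\[
\Ex\nm{\widetilde\beta_m-\beta}_\omega^2\le C\Bigl\{\Delta_m+\max_{1\le l\le m}e^{-cn/l^{\bar\alpha}}\Delta_{l-1}\Bigr\}.
\]
The term $\Delta_m$ is bounded by the braces in \eqref{gen1} and, if $k\ge4$, by those in \eqref{gen2}. Let $1\le l\le m\le M$. The sequence $V$ is non-decreasing, so \eqref{elem} yields
\[
\Delta_{l-1}\le\nu V_m+\rho\frac{\omega_l}{b_l}+\frac{\rho\,\up_lV_l}{b_lM}\le\nu V_m+\frac{2\rho V_l}{B_l}.
\]
This proves \eqref{gen1}. If $k\ge4$, then $\bar\alpha=2$ and $\Delta_{l-1}\le\nu V_m+\rho\Lambda W_m/n+\rho W_m/B_l$, so \eqref{gen2} follows from \eqref{exp2}. For $\cPi$ the same lines hold with $\nu W_m$ in place of $\nu V_m$.
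\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:cons}]
Since $q\ge2$, we have $\kappa\ge1/\bar\alpha$ and hence $\nu\le\sigma^2/M$. For $l\le M$ we have $B_l\ge l$ and $e^{-cn/l^{\bar\alpha}}\le e^{-cM/l}\le l/(cM)$. Thus the right side of \eqref{gen1} is at most $C\{\rho\,\omega_{m+1}/b_{m+1}+(\sigma^2+\rho)V_m/M\}$.
\end{proof}

\paragraph{Proof of the lower bound.}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Fix $m\ge1$ and denote the maximal risk of $\breve\beta$ by $\cR$.

\emph{Step 1: two laws that differ on a rare event.} Let $\pi\in(0,1/2]$ and $u,t>0$ satisfy
\begin{equation}\label{constr}
mu^2\le1,\qquad u^2\le2\pi^{1/\alpha},\qquad t^2u^2B_m\le\rho,
\end{equation}
and suppose that either $mu^2=1$ or $t^2\le\sigma^2\pi^{1-2/q}$. Let $v$ be the sequence whose first $m$ entries equal $u$ and whose other entries vanish. Take three independent random elements:
\begin{itemize}
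\item a variable $\zeta$ equal to $\pm\pi^{-1/2}$ with probability $\pi/2$ each, and to $0$ otherwise;
\item a centered Gaussian sequence $G$ with covariance $I-vv^t$;
\item a standard normal variable $\xi$.
\end{itemize}
With $\sigma_1^2=\sigma^2-t^2(1-|v|^2)$, which is non-negative in both cases, define
\[
X=\sum_j\up_j^{1/2}(\zeta v_j+G_j)\psi_j,\qquad Y^\pm=\pm t\zeta+\sigma_1\xi,\qquad \beta^\pm=\pm t\sum_j\up_j^{-1/2}v_j\psi_j .
\]
The sequence $\zeta v+G$ has identity covariance, so $\Gamma=D$. Its coordinates have $L^k$-norm at most $u\pi^{1/k-1/2}+\mu_k\le\sqrt2+\mu_k$. Also $\nm{\beta^\pm}_b^2=t^2u^2B_m\le\rho$. The error is
\[
\sigma\epsilon^\pm=Y^\pm-\ip{\beta^\pm,X}=\pm t\{(1-|v|^2)\zeta-v^tG\}+\sigma_1\xi .
\]
It is centered. Since $v^tG$ has variance $|v|^2(1-|v|^2)$, its variance is $t^2(1-|v|^2)+\sigma_1^2=\sigma^2$. It is uncorrelated with $X$, because
\[
\Ex[\sigma\epsilon^\pm(\zeta v+G)]=\pm t\{(1-|v|^2)v-(I-vv^t)v\}=0 .
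\]
If $mu^2=|v|^2=1$, then $\epsilon^\pm=\xi$ and both laws belong to $\cPi\cap\cP_{k,q}$. In the other case $\nm{\sigma\epsilon^\pm}_{L^q}\le t\pi^{1/q-1/2}+\sigma\mu_q\le\sigma(1+\mu_q)$, and both laws belong to $\cP_{k,q}$.

Build the two samples from the same $n$ copies of $(\zeta,G,\xi)$. They coincide when all copies of $\zeta$ vanish. On this event $\nm{\breve\beta-\beta^+}_\omega^2+\nm{\breve\beta-\beta^-}_\omega^2\ge2\nm{\beta^+}_\omega^2$. Therefore, whenever both laws belong to $\cP$,
\begin{equation}\label{twopoint}
\cR\ge(1-\pi)^n\,t^2u^2W_m .
\end{equation}

\emph{Step 2: the term $H_\alpha$.} Take $\pi=1/(2m^\alpha)$, $u^2=1/m$ and $t^2u^2=\rho/B_m$. Then \eqref{constr} holds. Since $1-\pi\ge e^{-2\pi}$, we get $\cR\ge e^{-n/m^\alpha}\rho W_m/B_m$.

\emph{Step 3: the term $R$ for $\kappa<1$.} Here $\cP=\cP_{k,q}$ and $\kappa=1/\alpha+1-2/q$. Put $\tau=\min(\nu,\rho/B_m)$. If $m^\alpha\ge n$, Step 2 gives $\cR\ge\tau W_m/e$. Otherwise take $\pi=1/(2n)$, $u^2=n^{-1/\alpha}$ and $t^2u^2=\tau/2$. Then \eqref{constr} holds, and
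\[
t^2\le\tfrac12\sigma^2n^{-(1-2/q)}\le\sigma^2\pi^{1-2/q}.
\]
Since $(1-\pi)^n\ge1/2$, inequality \eqref{twopoint} gives $\cR\ge\tau W_m/4$.

\emph{Step 4: the term $R$ for $\kappa=1$.} This is Assouad's argument, as in CJ. Let $X$ be Gaussian with covariance $D$ and let $\epsilon$ be standard normal and independent of $X$. With $\tau$ as in Step 3 and $\theta\in\{-1,1\}^m$, put $\beta^\theta=(\tau/2)^{1/2}\sum_{j\le m}\theta_j\up_j^{-1/2}\psi_j\in\mathcal W_b^\rho$. If $\theta$ and $\theta'$ differ only in coordinate $j$, the Kullback--Leibler divergence between the laws $P_\theta,P_{\theta'}$ of the sample is $n\tau/\sigma^2\le1$. Pinsker's inequality gives $\int\min(dP_\theta,dP_{\theta'})\ge1-2^{-1/2}\ge1/4$. Hence
\[
\Ex_\theta\ip{\breve\beta-\beta^\theta,\psi_j}^2+\Ex_{\theta'}\ip{\breve\beta-\beta^{\theta'},\psi_j}^2\ge\frac{\tau}{4\up_j}.
\]
Multiplying by $\omega_j$, summing over $j$ and averaging over $\theta$ gives $\cR\ge\tau W_m/8$.

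The theorem follows by taking the supremum over $m$.
\end{proof}

\paragraph{Proof of the upper bound.}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Let $m=m_n$. By \eqref{Rmax}, $\nu W_m\le R(n)$. Either $m=m^\circ$, and \eqref{Rmax} applies again, or $(m+1)^{\bar\alpha}>n$. In both cases
\[
\rho\,\omega_{m+1}/b_{m+1}\le\rho W_{m+1}/B_{m+1}\le R(n)+eH_{\bar\alpha}(n).
\]
Since $m+1\le2M$, \eqref{elem} also gives $\up_{m+1}W_m/(b_{m+1}M)\le2W_{m+1}/B_{m+1}$. Insert these estimates in \eqref{gen1} in case (a), and in \eqref{gen2} with $\nu W_m$ in case (b). We obtain \eqref{main} with $H_{\bar\alpha}$ in place of $H_\alpha$. For $k\le4$ we have $\bar\alpha=\alpha$. For $k>4$ the term $H_{\bar\alpha}=H_2$ is absorbed by \eqref{Hsmall}.

For the last assertion let $j\le l\le m$. If $l\le2j$, then $\omega_l\le A\omega_j$. Otherwise the interval $[l/2,l]$ contains at least $l/2$ integers $i$, all larger than $j$, and $\omega_l\le A\omega_i$ for each of them. So in both cases $\omega_l\le A\omega_j+2A\sum_{i=j}^m\omega_i/i$. As $\sum_{j\le i}1/\up_j\le i/\up_i$, it follows that $V_m\le3AW_m$.
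\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:unknown}]
Let $m=m^\circ$ and work on one block. Put $Q(f)=\ip{\widehat\Gamma f,f}$. On $\Omega_j$ let $P_j$ be the $Q$-orthogonal projection onto $\Psi_j$, so that $P_j\beta$ is the conditional mean of $\widehat\beta_j$ given the regressors. The dimension $\widehat m$ is a function of the regressors. The conditional variance formula \eqref{condvar} therefore gives
\[
\Ex\nm{\widehat\beta_{\widehat m}-P_{\widehat m}\beta}_\omega^2\le8d\sigma^2W_m/N .
\]
Fix $l\ge0$ and put $h=\Pi_l^\perp\beta$. For integers $t\ge0$ let $h_t=\sum_{i:\,w_i\ge2^t}\ip{h,\psi_i}\psi_i$. Suppose that $\widehat m=j\ge\max(l,1)$, and choose $t$ with $2^t\le w_j<2^{t+1}$. Since $w$ is non-decreasing, $\beta-h_t\in\Psi_j$, and so $P_j\beta-\beta=P_jh_t-h_t$. On $\Omega_j$,
\[
\nm{P_jh_t}_\omega^2\le2^{t+1}\nm{P_jh_t}_\up^2\le16d\,2^tQ(P_jh_t)\le16d\,2^tQ(h_t).
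\]
Consequently
\[
\nm{P_{\widehat m}\beta-\beta}_\omega^2\,\1\{\widehat m\ge l\}\le2\nm h_\omega^2+32d\sum_{t\ge0}2^tQ(h_t),
\]
and this is also true when $\widehat m=l=0$. By \eqref{weaklink}, the sum has expectation at most $d\sum_t2^t\nm{h_t}_\up^2\le2d\nm h_\omega^2$. Moreover $\nm h_\omega^2\le\rho\,\omega_{l+1}/b_{l+1}$. With \eqref{elem} and \eqref{Rmax} we obtain
\[
\Ex[L^2\1\{\widehat m\ge l\}]\le\Delta_l':=C\{R(n)+\rho W_{l+1}/B_{l+1}\}.
\]
Let $l_0$ be the largest value in the list $m,\lfloor m/2\rfloor,\dots,0$ which does not exceed $M$. By Jensen's inequality, Lemma \ref{lem:med} applies with the numbers $\Delta_l'$. It bounds the risk by
\[
C\{R(n)+\rho W_{l_0+1}/B_{l_0+1}+H_{\bar\alpha}(cn)\}.
\]
If $l_0=m^\circ$, the middle term is at most $R(n)$. Otherwise $l_0+1>M/2$, and it is at most $\exp(2^{\bar\alpha})H_{\bar\alpha}(n)$. For $k>4$ we conclude again by \eqref{Hsmall}. This argument, like Lemmas \ref{lem:gram} and \ref{lem:med}, uses the link condition only through \eqref{weaklink}.
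\end{proof}

\paragraph{Technical assertions.} The first lemma is deterministic. A bound like the second one in \eqref{bias} is stated in Lemma A.3 of CJ. We derive it here from the Galerkin orthogonality alone, by the classical Aubin--Nitsche duality argument. The proof of \eqref{stab} uses Peetre's interpolation by quasi-concave functions \citep[Section 5.4]{BL76}.

\begin{lem}\label{lem:gal}
Assume \eqref{link} and let $\beta\in\mathcal W_b^\rho$. For $l\ge0$ the function $e_l=\beta-\beta^l$ satisfies
\begin{equation}\label{bias}
\ip{\Gamma e_l,e_l}\le d\rho\,\frac{\up_{l+1}}{b_{l+1}},\qquad \nm{e_l}_\omega^2\le2d^4\rho\,\frac{\omega_{l+1}}{b_{l+1}},\qquad \nm{e_l}^2\le\frac{2d^4\rho}{b_{l+1}}.
\end{equation}
For $1\le j\le l$ let $\bar\omega_j=\max_{j\le i\le l}\omega_i$ and $\bar w_j=\bar\omega_j/\up_j$, so that $\bar w_j\ge w_j$ and $\sum_{j\le l}\bar w_j=V_l$. Then
\begin{equation}\label{stab}
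|\Sigma^{-1}x|_{\bar w}^2\le8d^4|x|_{\bar w}^2,\qquad x\in\R^l .
\end{equation}
\end{lem}

\begin{proof}
If $h\perp\Psi_l$ and $\nm h=1$, then $\ip{\Gamma f,h}^2\le\ip{\Gamma f,f}\ip{\Gamma h,h}\le d\up_{l+1}\ip{\Gamma f,f}$. Hence
\begin{equation}\label{dual}
\nm{\Pi_l^\perp\Gamma f}^2\le d\up_{l+1}\ip{\Gamma f,f},\qquad f\in L^2[0,1].
\end{equation}
The function $\beta^l$ is the projection of $\beta$ onto $\Psi_l$ for the inner product $\ip{\Gamma\cdot,\cdot}$. Thus $\ip{\Gamma e_l,e_l}\le d\nm{\Pi_l^\perp\beta}_\up^2$, which gives the first bound. Since $\Pi_l\Gamma e_l=0$, \eqref{link} and \eqref{dual} give
\[
\nm{e_l}_{\up^2}^2\le d^3\up_{l+1}\ip{\Gamma e_l,e_l}\le d^4\rho\,\up_{l+1}^2/b_{l+1}.
\]
As $\omega/\up^2$ is non-decreasing, this implies $\nm{\Pi_le_l}_\omega^2\le d^4\rho\,\omega_{l+1}/b_{l+1}$. Adding $\nm{\Pi_l^\perp\beta}_\omega^2\le\rho\,\omega_{l+1}/b_{l+1}$ proves the second bound. The third is the case $\omega\equiv1$, which satisfies Assumption \ref{ass}.

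Now let $x\in\R^l$, $z=[D]_{\ul}^{1/2}x$, and let $f\in\Psi_l$ have coefficients $[\Gamma]_{\ul}^{-1}z$. Then $|z|=|x|_\up$, $\nm f_{\up^2}=|\Sigma^{-1}x|_\up$ and $\ip{\Gamma f,f}=z^t[\Gamma]_{\ul}^{-1}z\le d|z|^2/\up_l$. By \eqref{link} and \eqref{dual},
\[
|\Sigma^{-1}x|_\up^2\le d^2\{|z|^2+\nm{\Pi_l^\perp\Gamma f}^2\}\le d^2(1+d^2)|z|^2\le2d^4|x|_\up^2 .
\]
Since $\Sigma^{-1}$ is symmetric, the same bound holds for the dual norm $|\cdot|_{1/\up}$.

For $t>0$ put $u_j(t)=\min(\up_j^2,t)/\up_j$. Write $x=x'+x''$, where $x'$ keeps the coordinates with $\up_j^2\le t$. Then
\begin{equation}\label{ut}
|\Sigma^{-1}x|_{u(t)}\le|\Sigma^{-1}x'|_\up+\sqrt t\,|\Sigma^{-1}x''|_{1/\up}\le\sqrt2d^2\{|x'|_{u(t)}+|x''|_{u(t)}\}\le2d^2|x|_{u(t)} .
\end{equation}
The sequence $\bar\omega$ is non-increasing. From $\bar\omega_j=\max(\omega_j,\bar\omega_{j+1})$ and Assumption \ref{ass} we see that $\bar\omega/\up^2$ is non-decreasing. Therefore $\varphi(y)=\min_{i\le l}\bar\omega_i(1+y/\up_i^2)$ satisfies $\bar\omega_j\le\varphi(\up_j^2)\le2\bar\omega_j$ for $j\le l$. The function $\varphi$ is positive, increasing, concave and piecewise affine on $[0,\infty)$. On $[\up_l^2,1]$ it is thus a finite combination, with non-negative coefficients, of functions $\min(y,t)$; the constant and the linear part correspond to $t=\up_l^2$ and $t=1$. So the weights $\varphi(\up_j^2)/\up_j$ are a non-negative combination of the weights $u(t)$, and they lie between $\bar w_j$ and $2\bar w_j$. Squaring \eqref{ut} and summing proves \eqref{stab}.
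\end{proof}

The next lemma is a standard vector form of the inequality of \citet{BE65}.

\begin{lem}\label{lem:mean}
Let $S_1,\dots,S_N$ be i.i.d.\ in a Euclidean space and let $1\le r\le2$. Then
\[
\Ex\Bigl|\frac1N\sum_{i\le N}(S_i-\Ex S_i)\Bigr|\le2N^{1/r-1}\bigl\lVert\,|S_1|\,\bigr\rVert_{L^r}.
\]
\end{lem}

\begin{proof}
Symmetrize with independent random signs and apply Jensen's inequality to the signs. The left side is then at most $2N^{-1}\Ex(\sum_i|S_i|^2)^{1/2}\le2N^{-1}\Ex(\sum_i|S_i|^r)^{1/r}$. A second application of Jensen's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:gram}
There is $c_0=c_0(k,\eta,d)\in(0,1]$ such that $P(\Omega_l^c)\le2\exp(-c_0n/l^{\bar\alpha})$ for all $l\ge1$.
\end{lem}

\begin{proof}
Let $n_0=\lceil(16dK^2l)^{\bar\alpha}\rceil$, and let $\Sigma'$ be the mean of $n_0$ independent copies of $ZZ^t$. Lemma \ref{lem:mean} for the Frobenius norm $\nm\cdot_F$ with $r=\bar k/2$, together with \eqref{mink}, gives
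\[
\Ex\nm{\Sigma'-\Sigma}_F\le2n_0^{-1/\bar\alpha}K^2l\le1/(8d).
\]
By Markov's inequality, $\Sigma'\succeq(2d)^{-1}I$ with probability at least $3/4$.

Suppose $N\ge n_0$ and form $J=\lfloor N/n_0\rfloor\ge N/(2n_0)$ disjoint groups of size $n_0$. By Hoeffding's inequality, at least $J/2$ groups have this property, except on an event of probability at most $e^{-J/8}$. Outside that event,
\[
\widehat\Sigma\succeq\frac{n_0}{N}\cdot\frac J2\cdot\frac1{2d}\,I\succeq\frac1{8d}\,I,
\]
because all summands of $\widehat\Sigma$ are non-negative. Thus $P(\Omega_l^c)\le2\exp\{-N/(16n_0)\}$. This bound is trivial for $N<n_0$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:fixed}
For $0\le l\le M$ and every law in $\cP$ we have $\Ex[\nm{\widehat\beta_l-\beta}_\omega^{1/2}\1_{\Omega_l}]\le C\Delta_l^{1/4}$, where
\[
\Delta_l=\rho\frac{\omega_{l+1}}{b_{l+1}}+\nu V_l+\rho\min\Bigl(\frac{\up_{l+1}V_l}{b_{l+1}M},\ \frac{\Lambda W_l}{M^2}\Bigr).
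\]
For $\cP=\cPi$ the term $\nu V_l$ can be replaced by $\nu W_l$.
\end{lem}

\begin{proof}
The bias $\nm{e_l}_\omega$ is bounded in \eqref{bias}, and this settles the case $l=0$. For $l\ge1$ we have on $\Omega_l$
\[
\nm{\widehat\beta_l-\beta^l}_\omega=|\widehat\Sigma^{-1}(U+T)|_w,\qquad U=\frac\sigma N\sum_{i\le N}\epsilon_iZ_i,\qquad T=\frac1N\sum_{i\le N}\ip{e_l,X_i}Z_i .
\]
Both $U$ and $T$ are centered. Say that a random vector $S$ has \emph{level} $\tau$ if $\Ex|S|_u\le(\tau\sum_{j\le l}u_j)^{1/2}$ for all positive weights $u$. We claim that in this case
\begin{equation}\label{claim}
\Ex\bigl[|\widehat\Sigma^{-1}S|_w^{1/2}\1_{\Omega_l}\bigr]\le C(\tau V_l)^{1/4}.
\end{equation}
Let $F=\nm{\Diag(\bar w)^{1/2}(\widehat\Sigma-\Sigma)}_F$. The matrix $\Diag(\bar w)^{1/2}ZZ^t$ has Frobenius norm $|Z|_{\bar w}|Z|$. So Lemma \ref{lem:mean} with $r=\bar k/2$, H\"older's inequality and \eqref{mink} give $\Ex F\le C(lV_l)^{1/2}/M$. From the identity $\widehat\Sigma^{-1}S=\Sigma^{-1}\{S+(\Sigma-\widehat\Sigma)\widehat\Sigma^{-1}S\}$ and \eqref{stab} we get on $\Omega_l$
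\[
|\widehat\Sigma^{-1}S|_w\le\sqrt8\,d^2\{|S|_{\bar w}+8dF|S|\}.
\]
Now $\Ex|S|_{\bar w}^{1/2}\le(\tau V_l)^{1/4}$, and the Cauchy--Schwarz inequality gives
\[
\Ex(F|S|)^{1/2}\le(\Ex F\;\Ex|S|)^{1/2}\le C(l/M)^{1/2}(\tau V_l)^{1/4}.
\]
Since $l\le M$, \eqref{claim} follows.

We find levels for $U$ and $T$ from Lemma \ref{lem:mean}, H\"older's inequality, \eqref{mink} and \eqref{bias}.
\begin{itemize}
\item For $\cP_{k,q}$ take $1/r=\max(1/2,1/k+1/q)=1-\kappa/2$. Then $U$ has level $C\nu$.
\item Take $1/r=1/2+1/\bar k$ and use $\Ex\ip{e_l,X}^2=\ip{\Gamma e_l,e_l}$. Then $T$ has level $C\rho\,\up_{l+1}/(b_{l+1}M)$.
\item Take $1/r=2/\bar k$ and use $\nm{\ip{e_l,X}}_{L^k}^2\le K^2\Lambda\nm{e_l}^2$. Then $T$ also has level $C\rho\Lambda/(b_{l+1}M^2)$.
\end{itemize}
For $j\le i\le l$ we have $\omega_i/b_{l+1}\le\omega_i/b_i\le\omega_j/b_j\le\omega_j$, so that $V_l/b_{l+1}\le W_l$. Together with \eqref{claim} this proves the lemma for $\cP_{k,q}$. For $\cPi$ we keep the bounds for $T$, and for $U$ we use that on $\Omega_l$
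\begin{equation}\label{condvar}
\Ex\bigl[|\widehat\Sigma^{-1}U|_w^2\,\big|\,X_1,\dots,X_N\bigr]=\frac{\sigma^2}{N}\tr\bigl(\Diag(w)\widehat\Sigma^{-1}\bigr)\le\frac{8d\sigma^2W_l}{N}.
\end{equation}
Jensen's inequality then gives the last assertion.
\end{proof}

\begin{lem}\label{lem:med}
Let $m\ge0$ and let $l_0\le M$ belong to the list $m,\lfloor m/2\rfloor,\dots,0$. Let $\Delta_0',\dots,\Delta_{l_0}'$ be non-negative numbers such that $\Ex[L^{1/2}\1\{\min(\widehat m,l_0)=l\}]\le(\Delta_l')^{1/4}$ for all $l\le l_0$ in the list. Then
\[
\Ex\nm{\widetilde\beta_m-\beta}_\omega^2\le C\Delta,\qquad\text{where }\Delta=\Delta'_{l_0}+\max_{1\le l\le l_0}e^{-cn/l^{\bar\alpha}}\Delta'_{l-1}.
\]
\end{lem}

\begin{proof}
Take $c=2^{1-\bar\alpha}c_0$ and let $l_i=\lfloor l_0/2^i\rfloor$. For $i\ge1$ with $l_{i-1}\ge1$ put $x_i=n/l_{i-1}^{\bar\alpha}$. Then $x_i\ge2^{i-1}$, since $l_0^{\bar\alpha}\le n$. Also $l_i+1\le l_{i-1}\le2(l_i+1)$, so that $e^{-2c_0x_i}\Delta'_{l_i}\le\Delta$. The event $\{\widehat m=l_i\}$ is contained in $\Omega_{l_{i-1}}^c$. The Cauchy--Schwarz inequality and Lemma \ref{lem:gram} give
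\begin{align*}
\Ex L^{1/4}&\le(\Delta'_{l_0})^{1/8}+\sum_i\sqrt2\,e^{-c_0x_i/2}(\Delta'_{l_i})^{1/8}\\
&\le\Delta^{1/8}\Bigl\{1+\sqrt2\sum_{i\ge1}\exp(-c_02^{i-3})\Bigr\}\le C\Delta^{1/8}.
\end{align*}
Let $L_1,\dots,L_{15}$ be the errors on the blocks, with ordered values $L_{(1)}\le\dots\le L_{(15)}$. The median of $15$ numbers lies between the minimum and the maximum of any $8$ of them. Apply this to each coefficient, using the $8$ blocks with the smallest errors. We obtain
\[
\nm{\widetilde\beta_m-\beta}_\omega^2\le\sum_{i=1}^8L_{(i)}^2\le8L_{(8)}^2\le8\prod_{i=8}^{15}L_{(i)}^{1/4}\le8\sum_{\mathcal I}\prod_{i\in\mathcal I}L_i^{1/4},
\]
where $\mathcal I$ runs over the subsets of $\{1,\dots,15\}$ with $8$ elements. By independence, the right side has expectation $8\binom{15}{8}(\Ex L^{1/4})^8\le C\Delta$.
\end{proof}

\subsection{Proofs of Section \ref{sec:ex}}

Here constants may depend on all parameters except $n$ and $m$. In every case Assumption \ref{ass} holds, and so does condition (a), by the last assertion of Theorem \ref{theo:upper}. It therefore suffices to evaluate $R(n)+H_\alpha(cn)$ for fixed $c\in(0,1]$. For large $n$ we have $m^\circ\ge1$, and \eqref{Rmax} gives
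\begin{equation}\label{between}
\rho W_{m^\circ+1}/B_{m^\circ+1}\le R(n)\le\rho W_{m^\circ}/B_{m^\circ},\qquad \nu W_{m^\circ}\le R(n)\le\nu W_{m^\circ+1}.
\end{equation}

\begin{proof}[Proof of Propositions \ref{prop:pred} and \ref{prop:der}]
\emph{Polynomial case.} Prediction is the case $s=-a$. We have $B_m\asymp m^\lambda$, so $m^\circ\asymp n^{\kappa/\lambda}$. The sum $W_m$ is of order $m^{2s+2a+1}$, $\log(m+1)$ or $1$, according as $s$ is larger than, equal to or smaller than $-a-1/2$.

Let $m'=\lceil n^{1/\alpha}\rceil$. We claim that $H_\alpha(cn)\asymp W_{m'}/B_{m'}$. The term $m=m'$ gives the lower bound. The terms $m\ge m'$ are at most $\rho W_{m'}/B_{m'}$ by monotonicity. For $m<m'$, with $x=m'/m$,
\[
\frac{W_m}{B_m}e^{-cn/m^\alpha}\le Cx^\lambda e^{-c(x/2)^\alpha}\,\frac{W_{m'}}{B_{m'}},
\]
and the factor depending on $x$ is bounded. This proves the claim. With \eqref{between}, $R(n)+H_\alpha(cn)$ is of the order of $W_m/B_m$ at $m=\min(m^\circ,m')\asymp n^\gamma$. The stated rates follow.

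\emph{Exponential case.} Here $m^{-2a}\log B_m\to1$, so $m^\circ\asymp(\log n)^{1/(2a)}$. For prediction $W_m=m$, and \eqref{between} gives $R(n)\asymp n^{-\kappa}(\log n)^{1/(2a)}$. Moreover $H_\alpha(cn)\le\rho(cn)^{-1}\sup_mm^{\alpha+1}/B_m=O(1/n)$.

For $\omega_j=j^{2s}$ with $s\ge0$, the terms with $j\ge m/2$ contribute at least half of $W_m$ and of $B_m$. Hence $W_m/B_m\asymp m^{-2(p-s)}$. By \eqref{between}, $R(n)\asymp(\log n)^{-(p-s)/a}$, while $H_\alpha(cn)=O(n^{-2(p-s)/\alpha})$ is negligible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:crit}]
We have $\gamma=1/\lambda$ if and only if $\kappa=1$ and $1-2/k\ge1/\lambda$. The latter inequality is equivalent to $k\ge2+1/(p+a)$. It holds for $k\ge4$, since $p+a>1/2$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:fixed}]
Carry out the construction of Steps 1 and 2 in the proof of Theorem \ref{theo:lower} independently on each index set $I_i=\{2^i,\dots,2^{i+1}-1\}$, $i\ge0$, with $m=2^i$. This defines one law of $X$ with $\Gamma=D$ which satisfies \eqref{mom}. For slopes $\beta^\pm$ supported on $I_i$, the same argument gives the lower bound
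\[
\rho\,\exp(-n2^{-i\alpha})\sum_{j\in I_i}\frac{\omega_j}{\up_j}\Big/\sum_{j\in I_i}\frac{b_j}{\up_j}\ \ge\ \rho\,\exp(-n2^{-i\alpha})\,2^{-2(p-s)(i+1)} .
\]
It remains to take the smallest $i$ with $2^i\ge n^{1/\alpha}$.
\end{proof}

\end{document}
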